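# On the hardness of maximum k-section and coloring in strongly regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** For a strongly regular graph, the standard semidefinite programming bound on the maximum $k$-section has a closed form. When $k$ equals Hoffman's bound on the chromatic number, this bound is attained exactly when the graph has a Hoffman coloring. We show that, for every $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish strongly regular graphs on $n=k^2$ vertices that have a Hoffman $k$-coloring from those in which every $k$-section leaves at least $1-\varepsilon$ times as many edges uncut as a random one. Unconditionally, there are graphs of the second kind for which $n^{c}$ levels of the Lasserre hierarchy, with $c=c(\varepsilon)>0$, give only the trivial bound. We also show that the stability, clique and chromatic numbers of strongly regular graphs are NP-hard, under randomized reductions, to approximate within $n^{1/2-\varepsilon}$.

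**Keywords** Maximum section · Strongly regular graph · Hoffman coloring · Semidefinite programming · Hardness of approximation

**Mathematics Subject Classification** 90C22 · 05E30 · 68Q17

## 1 Introduction

In the maximum $k$-section problem one splits the $n$ vertices of a graph $G=(V,E)$ into $k$ classes of size $n/k$, so that as many edges as possible are *cut*, that is, join different classes. All edges are cut precisely when the classes form a proper coloring. A uniformly random $k$-section leaves, on average, a fraction $(n/k-1)/(n-1)$ of the edges uncut.

Strongly regular graphs are a natural test for semidefinite programming (SDP) bounds on this problem. De Klerk, Pasechnik, Sotirov and Dobre [7] showed that the basic SDP bound of such a graph depends only on its parameters, and Van Dam and Sotirov [6] extended this to classes of unequal size. A stronger bound, obtained by fixing a vertex, was also introduced in [7]. The interest in these graphs comes from *Hoffman colorings*, the colorings that meet Hoffman's eigenvalue bound on the chromatic number [1,15,24].

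This raises the question of how well an efficiently computable bound can perform on strongly regular graphs. There are reasons for optimism. Glock, Janzer and Sudakov [12] proved that, for valency at most $0.99n$, the maximum cut exceeds $|E|/2$ by a constant fraction of what the eigenvalue bound allows. Latin square graphs can be colored with $1+o(1)$ times Hoffman's number of colors, by the theorem of Pippenger and Spencer [22]. The standard hardness results for coloring [10,14,27], and the recent ones for recognizing SDP exactness [4], concern graphs that are not strongly regular. For Paley graphs and equiangular tight frames, sum-of-squares lower bounds are known in degree four [2,17].

We show that, when $k$ is part of the input, no efficient bound performs well. The hardness statements below hold under randomized reductions.

- For every $\varepsilon>0$, it is NP-hard to distinguish strongly regular graphs on $k^2$ vertices with a Hoffman $k$-coloring from those in which every $k$-section leaves at least $1-\varepsilon$ times as many edges uncut as a random one (Theorem 4). Up to $\varepsilon$, no larger gap is possible.
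- For an absolute constant $c>0$, it is NP-hard to distinguish Hoffman colorable strongly regular graphs from those whose chromatic number exceeds Hoffman's bound by a factor $n^c$ (Theorem 5).
- Without any complexity assumption, the first gap survives $n^{c(\varepsilon)}$ levels of the Lasserre hierarchy. In particular it holds for the vertex-fixing bound of [7] (Theorem 6).
- The stability, clique and chromatic numbers of strongly regular graphs are NP-hard to approximate within $n^{1/2-\varepsilon}$ (Theorem 7). For the stability and chromatic numbers, the exponent is optimal among graphs with smallest eigenvalue at least $-\sqrt n$.

Our graphs belong to the prolific families of Wallis [26], Fon-Der-Flaass [11] and Muzychuk [21]. Placing a hard instance inside such a graph as an induced subgraph is not enough for the first three results. A solution of the instance must produce an exact Hoffman coloring of the whole graph, and without a solution no large sparse set may appear anywhere. We achieve both by attaching an independently shuffled copy of the instance to almost every line of an affine plane. The instance itself combines the partition systems of Feige [8] with the zero-knowledge randomization of Feige and Kilian [10].

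### 1.1 Outline

Section 2 recalls the SDP bounds, and Sect. 3 describes the graphs that we use. In Sect. 4 we construct hard instances of a hypergraph coloring problem. Section 5, which contains the main argument, transfers these instances to strongly regular graphs. The consequences for max $k$-section and for its SDP bounds are drawn in Sects. 6 and 7. Section 8 treats the stability and chromatic numbers.

### 1.2 Notation

The adjacency matrix of $G$ is $A$, and $\mathbf 1$ is the all-ones vector. The stability and chromatic numbers are $\alpha(G)$ and $\chi(G)$. For $S\subseteq V$, we write $e(S)$ for the number of *ordered* pairs of adjacent vertices in $S$. For a real function $u$ and a finite set $T$, we put
$$u(T)=\sum_{a\in T}u(a),\qquad u^2(T)=\sum_{a\in T}u(a)^2 .$$

A problem is *NP-hard under randomized reductions* if 3-SAT reduces to it in randomized polynomial time with bounded error. A polynomial-time algorithm for it would then give $\mathrm{NP}\subseteq\mathrm{BPP}$.

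A *formula* is a conjunction of clauses on three distinct variables each. It is *far from satisfiable* if no assignment satisfies more than $9/10$ of its clauses. It is NP-hard to distinguish such formulas from satisfiable ones [16].

## 2 Some known bounds for strongly regular graphs

A $\kappa$-regular graph is strongly regular if $A$ has exactly two eigenvalues $r>s$ on $\mathbf 1^\perp$. For such a graph, the closed form SDP bound on the maximum $k$-section in [7, Theorem 7] may be written as
$$\min\Big\{|E|,\ \frac{k-1}{2k}\,n(\kappa-s)\Big\}. \tag{1}$$

Hoffman's bounds (see [5]) state that
$$\alpha(G)\le \frac{n}{1-\kappa/s},\qquad \chi(G)\ge 1-\kappa/s. \tag{2}$$
A Hoffman coloring is a proper coloring with $1-\kappa/s$ colors, and by (2) its classes have equal size. The two terms in (1) coincide for $k=1-\kappa/s$. For this $k$, the bound (1) is therefore attained if and only if $G$ has a Hoffman coloring.

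### 2.1 Stronger relaxations

Let $y_{v,j}$ indicate that vertex $v$ lies in class $j$. The $k$-sections are the solutions of
$$y_{v,j}^2=y_{v,j},\quad y_{v,j}y_{v,j'}=0\ \ (j\ne j'),\quad \sum_j y_{v,j}=1,\quad \sum_v y_{v,j}=n/k. \tag{3}$$

A *pseudo-expectation of degree $2\ell$* for a system of polynomial equations is a linear functional on the polynomials of degree at most $2\ell$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the equations. The level-$\ell$ Lasserre bound [18] is the largest value that such a functional for (3) assigns to
$$|E|-\sum_{vv'\in E}\sum_j y_{v,j}\,y_{v',j}.$$

From some constant level on, this bound is at least as strong as the vertex-fixing bound [7, (23)]. The matrix entries in that program record whether two vertices share a class with each other or with the fixed vertex, so they are polynomials of bounded degree in $y$. Its linear constraints follow from (3). Of its four matrix inequalities, one comes from an outer product and three from sums of squared differences.

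## 3 Twisted affine polar graphs

The following is a special case of the constructions in [11,21,26].

**Definition 1** Let $q$ be a prime power and $d\ge2$. For every line $B$ of the affine space $\mathbb F_q^d$, fix a direction vector $\nu_B$ and an arbitrary function $c_B:B\to\mathbb F_q$. The graph $G(c)$ has vertex set $\mathbb F_q^d\times\mathbb F_q^d$. The vertices $(p,x)$ with a given $p$ form the *cloud* of $p$. For $p\in B$, the *symbol of $(p,x)$ on $B$* is
$$\nu_B^Tx+c_B(p).$$
Two distinct vertices are adjacent if they lie in the same cloud, or if they lie in clouds $p\neq p'$ and have the same symbol on the line through $p$ and $p'$.

For $c=0$ this is the hyperbolic affine polar graph. The parameters do not depend on $c$, and we include the short proof.

**Theorem 1** *The graph $G(c)$ is strongly regular with*
$$n=q^{2d},\quad \kappa=(q^d-1)(q^{d-1}+1),\quad r=q^d-q^{d-1}-1,\quad s=-q^{d-1}-1.$$
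*In particular, $1-\kappa/s=\sqrt n$.*

*Proof* Let $f:\mathbb F_q\to\mathbb R$ have sum zero. For $p\in B$, let $f_{p,B}$ be the vector supported on the cloud of $p$ whose entries are $f$ of the symbol on $B$. The symbols of a uniform vertex of this cloud on two different lines are independent and uniform. By counting dimensions, the vectors $f_{p,B}$ and the cloud indicators $\mathbf 1_p$ therefore span $\mathbb R^n$. The same independence gives
$$(A+I)f_{p,B}=q^{d-1}\sum_{p'\in B\setminus\{p\}}f_{p',B},\qquad (A+I)\mathbf 1_p=(q^d-q^{d-1})\mathbf 1_p+q^{d-1}\mathbf 1 .$$
Hence the eigenvalues of $A+I$ on $\mathbf 1^\perp$ are $q^d-q^{d-1}$ and $-q^{d-1}$. The valency is $(q^d-1)+(q^d-1)q^{d-1}$. □

*Example 1* Let $d=2$. Each of the $q+1$ directions partitions the vertices into $q^2$ classes, according to line and symbol. Classes from different directions meet in exactly one vertex. Thus $G(c)$ is the graph of a set of $q-1$ mutually orthogonal Latin squares of order $q^2$. A Hoffman coloring is one further orthogonal square, and a stable set is a common partial transversal.

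## 4 Rainbow colorings of hypergraphs

**Definition 2** An *$L$-uniform hypergraph* is a probability distribution on $L$-subsets $T$ of a finite set. The sets of positive probability are its edges. It has *size at most $W$* if every edge has probability at least $1/W$. A *rainbow coloring* uses $L$ colors and is injective on every edge. The hypergraph is *$(\beta,\delta)$-dense* if every nonnegative function $u$ on its vertices satisfies
$$\mathbb E\big[u(T)^2-u^2(T)\big]\ \ge\ \beta\,\big(\mathbb E\,u(T)\big)^2-\delta\,\mathbb E\,u^2(T). \tag{4}$$

The indicator of a class of a rainbow coloring violates (4) whenever $\beta>\delta$. We show in this section that the two properties are hard to tell apart.

### 4.1 A system of equations

Given a formula, make three copies of each variable. Rewrite each clause so that its $h$th literal uses the $h$th copy. For each of its three variables, add the six clauses that forbid unequal values on the three copies. Every original clause thus yields 19 clauses, each with one variable from each copy.

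Write each new clause as an equation $\ell_1\ell_2\ell_3=0$ over $\mathbb F_2$, where $\ell_h$ is a variable of copy $h$ plus a constant. Replace every variable by a sum of two *shares*, and absorb the constant into the first summand. The product then expands into eight terms $P_0,\dots,P_7$, each involving one share of each of the three variables. Introduce variables $v_0,\dots,v_7$ for this clause, and replace it by the equations
$$v_{j+1}=v_j+P_j\qquad (j\in\mathbb Z_8).$$

These equations sum to the clause. If the formula is far from satisfiable, every assignment therefore violates at least a fraction $1/1520$ of all equations. Each equation has five variables and 16 solutions, and each of its variables is zero in exactly eight of them.

Let $t\ge1$ and $L=16^t$. A *view* is a pair $(f,\xi)$, where $f$ is a $t$-tuple of equations and $\xi$ consists of one solution for each of them. Two views *conflict* if, in some coordinate, they give different values to a common variable. The *clauses of $f$* are the at most $t$ original clauses from which its equations come.

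**Lemma 1** *Every truth assignment defines a coloring $g$ of the views with $L$ colors, such that:*

*(a) $g(f,\xi)$ depends only on the values of the variables in the clauses of $f$;*

*(b) if the clauses of $f$ and $f'$ are satisfied, then conflicting views $(f,\xi)$ and $(f',\xi')$ have different colors.*

*Proof* For $\rho\in\mathbb F_2^4$, extend the assignment as follows. If a variable has value $z$, give its $h$th copy the shares $\rho_h$ and $z+\rho_h$. In every new clause put $v_0=\rho_4$, and determine $v_1,\dots,v_7$ from the first seven equations.

Consider an equation that comes from a satisfied original clause. It holds in all 16 extensions. Its three shares determine $\rho_1,\rho_2,\rho_3$, and then $v_j$ determines $\rho_4$. So each of its solutions arises from exactly one $\rho$.

If the clauses of $f$ are satisfied, let $g(f,\xi)\in(\mathbb F_2^4)^t$ list these $\rho$ coordinate by coordinate. Otherwise put $g(f,\xi)=0$. Then (a) is clear. In (b), views of equal color are restrictions of the same extension in every coordinate, so they do not conflict. □

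In both constructions below, every edge consists of $L$ pairwise conflicting views. By Lemma 1, a satisfiable formula therefore gives a rainbow coloring.

### 4.2 Two families of hard instances

The first construction uses the partition systems of [8].

**Lemma 2** *For every $\delta>0$ there are a constant $t$ and a polynomial-time map from formulas to $16^t$-uniform hypergraphs of polynomial size, whose edges consist of pairwise conflicting views, with the following property. If the formula is far from satisfiable, the hypergraph is $(1-\delta,\delta)$-dense.*

*Proof* Consider the game in which one player receives a random equation and names a solution, while the other receives a random variable of that equation and names a value. They win if the answers agree. For a formula that is far from satisfiable, the value of this game is at most $1-1/7600$. By the parallel repetition theorem [23], its $t$-fold repetition has value at most $e^{-ct}$, for an absolute constant $c>0$. Fix an integer $m\ge\max\{2,2/\delta\}$, and choose $t$ with $e^{-ct}\le1/(2m^5)$.

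Let $(f,w)$ be the random pair of questions in the repeated game. To sample an edge, draw $w$. Then draw $f_1,\dots,f_m$ independently from the law of $f$ given $w$, and draw a uniform map $\phi:\{0,1\}^t\to\{1,\dots,m\}$. Put
$$T=\{(f_{\phi(b)},\xi):\ b\in\{0,1\}^t,\ \xi|_w=b\}.$$
This set consists of $2^t8^t$ pairwise conflicting views. Since $m$ and $t$ are constants, the hypergraph has polynomial size.

Now let the formula be far from satisfiable, and let $u\ge0$. Associate with $(f,w)$ the vector $U$ with entries $U_b=\sum_{\xi|_w=b}u(f,\xi)$. The sum $M$ of its entries depends only on $f$. A bar will denote conditional expectation given $w$. Put $D=\|U\|^2$ and $\mu=\mathbb EM$. Then
$$\mathbb E\,u(T)=\mu,\qquad \mathbb E\,u^2(T)\le \mathbb ED,$$
and we may assume that $\mu>0$. For $b\ne b'$ we have $\phi(b)\neq\phi(b')$ with probability $1-1/m$, so
$$\mathbb E\,u(T)^2\ \ge\ \mathbb ED+(1-1/m)\,\mathbb E\big[\bar M^2-\|\bar U\|^2\big]. \tag{5}$$

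Let $U'=U$ if $M\le m^2\mu$, and $U'=0$ otherwise. We claim that, for every $w$,
$$\bar M^2-\|\bar U\|^2\ \ge\ 2\mu\bar M-\mu^2-\tfrac2m\bar D-2\|\bar U'\|^2. \tag{6}$$
The left side is nonnegative, so it is at least $\frac2m(\bar M^2-\bar D)$. This proves (6) when $\bar M>m\mu$. If $\bar M\le m\mu$, then $\Pr[M>m^2\mu\mid w]\le1/m$, and Cauchy–Schwarz gives $\|\bar U-\bar U'\|^2\le\bar D/m$. Thus $\|\bar U\|^2\le2\|\bar U'\|^2+\frac2m\bar D$. Together with $\bar M^2\ge2\mu\bar M-\mu^2$, this proves (6).

To bound the last term of (6), let the first player answer $\xi$ with probability $u(f,\xi)/M$, or arbitrarily if $M=0$. Let the second player draw $f'$ given $w$, draw $\xi'$ by the same rule, and answer $\xi'|_w$. They win with probability at least $\mathbb E\|\bar U'\|^2/(m^4\mu^2)$. Hence $2\,\mathbb E\|\bar U'\|^2\le\mu^2/m$.

Taking expectations in (6) and substituting in (5), we get
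$$\mathbb E\,u(T)^2\ge(1-2/m)(\mu^2+\mathbb ED)\ge(1-2/m)\big(\mu^2+\mathbb E\,u^2(T)\big).$$
This implies (4) with $\beta=1-\delta$. □

The second construction uses the conflict graph of [9] and the sampling idea of [3].

**Lemma 3** *Let $N$, assumed large, be the number of variables in the system of Sect. 4.1. In randomized polynomial time one can construct an $L$-uniform hypergraph of size at most $W$, whose edges consist of pairwise conflicting views, where $L=16^t$ and $W$ are polynomial in $N$ and $W\ge N$. If the formula is far from satisfiable, then with probability $1-o(1)$ the hypergraph is $(\beta,\beta/N)$-dense for some $\beta\in[1/W,1]$.*

*Proof* Let $R=N^3$, and let $t=O(\log N)$ be minimal with $(1-1/1520)^t\le1/R$. Draw $R$ independent uniform $t$-tuples of equations. The vertices are the $RL$ views of these tuples, where repeated tuples are kept separate. Let $\Gamma$ be the graph of conflicts.

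Every conflicting pair lies in a set of $L$ pairwise conflicting views. If the two views belong to the same tuple, take all views of that tuple. Otherwise choose a coordinate and a variable on which they differ, and take from each of the two tuples the $L/2$ views that agree there with the given view.

With probability $1-1/R$, let $T$ consist of all views of a uniform tuple. Otherwise let $T$ be the set just described, for a uniform conflicting pair. This hypergraph has size at most $W=R(RL)^2$, and each vertex lies in $T$ with probability between $1/(2R)$ and $2/R$.

Suppose the formula is far from satisfiable. A stable set of size $j$ in $\Gamma$ yields $t$ assignments that, coordinate by coordinate, satisfy $j$ of the tuples. For fixed assignments this has probability at most $\binom Rj R^{-j}\le1/j!$. There are $2^{tN}$ choices of assignments, so $\alpha(\Gamma)\le tN$ with probability $1-o(1)$.

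The Motzkin–Straus inequality [20] states that $u^T(A_\Gamma+I)u\ge(\mathbf 1^Tu)^2/\alpha(\Gamma)$ for $u\ge0$. It gives
$$\mathbb E[u(T)^2-u^2(T)]\ \ge\ \frac{u^TA_\Gamma u}{W}\ \ge\ \frac{R^2}{4tNW}\big(\mathbb E\,u(T)\big)^2-\frac{2R}{W}\,\mathbb E\,u^2(T).$$
The first coefficient lies in $[1/W,1]$. The second is $8t/N^2\le1/N$ times the first. □

## 5 From hypergraphs to strongly regular graphs

###### 5.1 The construction

Let $\mathcal H$ be an $L$-uniform hypergraph of size at most $W$, where $L$ is a power of two. Let $q$ be a power of two such that
$$Q:=q^{1/40}\ \ge\ 10LW,\qquad\text{and put}\quad \omega:=Q/q. \tag{7}$$
All asymptotic notation in this section refers to $q\to\infty$, with absolute constants.

List edges $T_1,\dots,T_{q/L}$ so that the number of occurrences of each edge $T$ differs from $(q/L)\Pr[T]$ by at most one. The frequencies in this list are within a factor $1\pm LW/q$ of the probabilities. If $\mathcal H$ is $(\beta,\delta)$-dense, the uniform distribution on the list is therefore $(\beta(1-\omega),\delta)$-dense.

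There are $q$ *slots* $(j,a)$ with $a\in T_j$. Identify them with the elements of $\mathbb F_q$, and write $a(i)$ for the hypergraph vertex in slot $i$. Each vertex that occurs occupies at least $q/(2LW)$ slots. Fix an additive subgroup $\Lambda$ of $\mathbb F_q$ of order $L$.

We use Definition 1 with $d=2$. For a vertical line $B=\{p:p_1=\text{const}\}$, put $\nu_B=(0,1)$ and $c_B(p)=p_2$. Any other line $B$ has a direction vector with first entry 1, and we index its points by $i=p_1$. For each such line, independently, we make two random choices.

1. Choose a uniform permutation $\tau_B$ of $\mathbb F_q$ subject to $a(\tau_B(i))=a(i)$ for all $i$. Let $j_B(i)$ be the edge index of slot $\tau_B(i)$.
2. Choose a uniform bijection from the edge indices to the cosets of $\Lambda$. For each $j$, choose a uniform element $\gamma_B(j)$ of its coset.

Finally, put $c_B(i)=\gamma_B(j_B(i))$ and $G=G(c)$.

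**Lemma 4** *If $\mathcal H$ has a rainbow coloring, then $G$ has a Hoffman coloring, whatever the random choices.*

*Proof* Let $g$ be a rainbow coloring with color set $\Lambda$. Give the vertex $(p,x)$ the color
$$\big(x_1-g(a(p_1)),\ x_2\big)\in\mathbb F_q^2. \tag{8}$$
Each cloud receives each color once. Consider two vertices of the same color in different clouds. On a vertical line their symbols $x_2+p_2$ differ. On any other line $B$ their symbols are, up to a common additive constant, two values of the map
$$i\mapsto g(a(i))+\gamma_B(j_B(i)).$$
This map is injective. Different edge indices give different cosets of $\Lambda$, and $g$ is injective on each edge. □

We record the distribution of $c_B$ on a non-vertical line. For $i\ne i'$, let $w(i,i')=\Pr[j_B(i)=j_B(i')]$. Then
$$\Pr[c_B(i)-c_B(i')=z]=\begin{cases}w(i,i')&z=0,\\ 0&z\in\Lambda\setminus\{0\},\\ (1-w(i,i'))/(q-L)&z\notin\Lambda.\end{cases} \tag{9}$$

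Condition on the values of $\tau_B$ and $c_B$ at no more than two other points. Then $i$ shares an edge index with one of these points with probability at most $2/(q/(2LW)-2)$. Otherwise $c_B(i)$ is uniform on at least $q-2L$ values. So $c_B(i)$ takes any given value with conditional probability at most $10LW/q\le\omega$. It follows that, for distinct $i,i',i''$,
$$\Pr[c_B(i')-c_B(i)=z']\le\omega,\qquad \Pr[c_B(i')-c_B(i)=z',\ c_B(i'')-c_B(i)=z'']\le\omega^2. \tag{10}$$

### 5.2 Concentration

A vertex set may be concentrated in few clouds, and then few random choices affect its edges. We therefore take a union bound only over small sets, and count only edges that depend on different values of $c$. Large sets will be handled by sampling.

**Theorem 2** (McDiarmid [19]) *Let $Z\ge0$ be a function of independent random variables and independent uniform permutations. Suppose that changing one variable, or swapping two values of one permutation, changes $Z$ by at most $a$. Suppose also that whenever $Z=z$, some $bz$ or fewer values of the variables and permutations certify that $Z\ge z$. If $M$ is a median of $Z$, then*
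$$\Pr[|Z-M|\ge h]\le4\exp\Big(-\frac{h^2}{Ca^2b(M+h)}\Big)\qquad(h>0),$$
*where $C$ is an absolute constant.*

Call a set $\mathcal L$ of non-vertical lines *admissible* if it omits at most $q$ of them. Given $\mathcal L$, a *collision* is an edge of $G$ between clouds $p\neq p'$ whose common line $B$ lies in $\mathcal L$. It *uses the flags* $(p,B)$ and $(p',B)$. For $R\subseteq V$, let $X(R)$ be the number of collisions inside $R$. Let $Y(R)$ be the number of pairs of these collisions that use a common flag.

**Lemma 5** *With probability $1-o(1)$, every admissible $\mathcal L$ and every $R$ with $|R|\le2qQ^6$ satisfy*
$$X(R)\ \ge\ \mathbb EX(R)-\mathbb EY(R)-qQ^{11}. \tag{11}$$

*Proof* Fix $\mathcal L$ and $R$. Let $Z$ be the largest number of collisions inside $R$ that use pairwise different flags. Then $X(R)\ge Z\ge X(R)-Y(R)$. By (10), $\mathbb EZ\le\omega|R|^2\le4qQ^{13}$.

Each $\tau_B$ is a family of independent uniform permutations, one for each hypergraph vertex. Each $\gamma_B$ is given by a uniform permutation of the cosets and independent elements of $\Lambda$. One change or swap alters $c$ at no more than $2L\le Q$ flags, so it changes $Z$ by at most $Q$. A collision is certified by six values.

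Thus Theorem 2 applies with $a=Q$, $b=6$ and $M\le2\mathbb EZ\le8qQ^{13}$. Integrating its bound gives $|\mathbb EZ-M|=O(Q\sqrt M+Q^2)=o(qQ^{11})$. Consequently
$$\Pr[Z<\mathbb EZ-qQ^{11}]\le\exp(-\Omega(qQ^7)).$$
There are only $\exp(O(qQ^6\log q))$ pairs $(\mathcal L,R)$. □

### 5.3 All large sets span many edges

**Theorem 3** *Let $\mathcal H$ be $(\beta,\delta)$-dense, with $0\le\beta\le1$ and $\delta\ge0$. With probability $1-o(1)$, every $S\subseteq V$ with $q^2/Q\le|S|\le q^2$ satisfies*
$$e(S)\ \ge\ \big(\beta-\delta-O(1/Q)\big)\frac{|S|^2}{q}-\delta q|S|. \tag{12}$$

*Proof* Assume the conclusion of Lemma 5. Let $\sigma=|S|$, and let $m_p$ be the number of vertices of $S$ in the cloud of $p$. Clouds are cliques, so $e(S)\ge\sum_pm_p^2-\sigma$. Since $\sigma\le\sigma^2/(qQ)$, we are done unless
$$\sum_pm_p^2\le\sigma^2/q. \tag{13}$$

*Step 1: removing heavy clouds and lines.* Delete from $S$ all clouds with $m_p>Q\sigma/q$. By (13), this removes at most $\sigma/Q$ vertices. Call a line *heavy* if its clouds now contain more than $\sigma/Q^{16}$ vertices of $S$.

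Two lines share at most one cloud. Hence $\lceil2Q^{16}\rceil$ heavy lines would cover at least $2\sigma-5Q^{33}\sigma/q>\sigma$ vertices, so there are fewer heavy lines than this. Delete also the clouds that lie on two heavy lines. This removes at most $5Q^{33}\sigma/q\le\sigma/Q$ vertices.

Call the remaining set $S'$. From now on $m_p$ refers to $S'$, so (13) still holds. Let $\mathcal L$ consist of the non-vertical lines that are not heavy. This set is admissible. Note that $S'$ and $\mathcal L$ depend only on $S$, and not on $c$.

For any line $B$, put $\sigma_B=\sum_{p\in B}m_p$ and $P_B=\sigma_B^2-\sum_{p\in B}m_p^2$. Every remaining cloud lies on at most one heavy line, so Cauchy–Schwarz gives
$$\sum_{B\text{ heavy}}P_B\le q\sum_pm_p^2.$$
The vertical lines that are not heavy contribute at most $\sigma^2/Q^{16}$ to $\sum_BP_B$. The sum over all lines is $|S'|^2-\sum_pm_p^2$. Therefore
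$$\sum_{B\in\mathcal L}P_B\ \ge\ (1-O(1/Q))\,\sigma^2-q\sum_pm_p^2. \tag{14}$$

For $B\in\mathcal L$, let $\mu_B(i,z)$ count the vertices $(p,x)\in S'$ with $p\in B$, $p_1=i$ and $\nu_B^Tx=z$. Two distinct vertices of a cloud have the same symbol on exactly one line, and each point lies on $q$ non-vertical lines. With (13), this gives
$$\sum_{B\in\mathcal L}\|\mu_B\|^2\le q\sigma+\frac{\sigma^2}q\le\frac{2Q\sigma^2}{q},\qquad \sum_{B\in\mathcal L}\sigma_B^2\le\sigma^2+q\sum_pm_p^2\le2\sigma^2. \tag{15}$$

*Step 2: the expected number of collisions.* Fix $B\in\mathcal L$ and $z\in\mathbb F_q$. Let $u(a)$ be the mean of $\mu_B(i,z)$ over all $i$ with $a(i)=a$. The permutations belonging to different hypergraph vertices are independent, so
$$\sum_{i\ne i'}w(i,i')\mu_B(i,z)\mu_B(i',z)=\sum_{j=1}^{q/L}\big[u(T_j)^2-u^2(T_j)\big].$$
Moreover, $\sum_ju(T_j)=\sum_i\mu_B(i,z)$ and $\sum_ju^2(T_j)\le\sum_i\mu_B(i,z)^2$. Put $\beta'=\beta(1-\omega)$. By the density of the list, the displayed sum is at least
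$$\frac{\beta'L}q\Big(\sum_i\mu_B(i,z)\Big)^2-\delta\sum_i\mu_B(i,z)^2.$$

There are $P_B$ ordered pairs of vertices of $S'$ in different clouds of $B$. Let $P_B^0$ of them have values $\nu_B^Tx$ in a common coset of $\Lambda$. Cauchy–Schwarz on each coset gives
$$L\sum_z\Big(\sum_i\mu_B(i,z)\Big)^2\ge P_B^0.$$
By (9), the expected number of adjacent pairs among these $P_B^0$ is thus at least $\beta'P_B^0/q-\delta\|\mu_B\|^2$. Each of the other pairs is adjacent with probability at least $(1-\omega)/q\ge\beta'/q$. Summing over $B$ and using (14) and (15), we obtain
$$2\,\mathbb EX(S')\ \ge\ \big(\beta-\delta-O(1/Q)\big)\frac{\sigma^2}q-\delta q\sigma-\sum_pm_p^2. \tag{16}$$

*Step 3: collisions with a common flag.* Fix $B\in\mathcal L$ and vertices $v,v'\in S'$, possibly equal, in one cloud of $B$. We bound the expected number of pairs $y,y'\in S'$ for which $vy$ and $v'y'$ are collisions on $B$.

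By (10), the pairs $y,y'$ in different clouds contribute at most $\omega^2\sigma_B^2$. If $y,y'$ lie in one cloud, their symbols must have the same difference $z_0$ as those of $v,v'$. The number of such pairs is
$$\sum_{i,z}\mu_B(i,z)\mu_B(i,z+z_0)\le\|\mu_B\|^2,$$
and each contributes at most $\omega$. By (15), the sum of these bounds over all lines satisfies
$$\sum_{B\in\mathcal L}\big(\omega^2\sigma_B^2+\omega\|\mu_B\|^2\big)\le4Q^2\sigma^2/q^2.$$

On each line there are at most $\sigma/Q^{16}$ choices for $v$, and then at most $Q\sigma/q$ for $v'$. Two collisions with a common flag involve either three vertices, in which case we may take $v=v'$, or four. Let $Y_3$ and $Y_4$ count the two kinds of pairs inside $S'$. Then
$$\mathbb EY_3\le\frac{4\sigma^3}{Q^{14}q^2},\qquad \mathbb EY_4\le\frac{4\sigma^4}{Q^{13}q^3}. \tag{17}$$

*Step 4: sampling.* Keep $G$ fixed. Let $R$ contain each vertex of $S'$ independently with probability $\theta=qQ^6/\sigma<1$. Then $|R|>2qQ^6$ with probability at most $e^{-qQ^6/3}$, and in that case (11) fails by at most $\sigma^2$. Averaging (11) over $R$ therefore gives
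$$\theta^2X(S')\ \ge\ \theta^2\,\mathbb EX(S')-\theta^3\,\mathbb EY_3-\theta^4\,\mathbb EY_4-qQ^{11}-o(1).$$
By (17), $\theta^3\,\mathbb EY_3\le4qQ^4$ and $\theta^4\,\mathbb EY_4\le4qQ^{11}$. Since $qQ^{11}/\theta^2=\sigma^2/(qQ)$, it follows that
$$X(S')\ge\mathbb EX(S')-O\big(\sigma^2/(qQ)\big).$$
Finally, $e(S)\ge2X(S')+\sum_pm_p^2-\sigma$. The edges inside the clouds cancel the last term of (16), and (12) follows. □

## 6 Hardness of max k-section and of Hoffman coloring

We can now prove the main result.

**Theorem 4** *Let $0<\varepsilon<1$. Given a strongly regular graph $G$ on $n=k^2$ vertices with $1-\kappa/s=k$, it is NP-hard under randomized reductions to distinguish between the following cases.*

*(i) $G$ has a Hoffman coloring. Thus some $k$-section cuts all edges and attains the bound (1).*

*(ii) Every set $S$ of at least $\varepsilon k$ vertices satisfies*
$$e(S)\ge(1-\varepsilon)\,\frac{\kappa}{n-1}\,|S|(|S|-1). \tag{18}$$
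*In particular, every $k$-section leaves at least $(1-\varepsilon)|E|/(k+1)$ edges uncut.*

*Proof* Apply Lemma 2 with $\delta=\varepsilon^2/4$. Then apply the construction of Sect. 5.1 with a sufficiently large $q$ of polynomial size, and put $k=q^2$. If the formula is satisfiable, Lemmas 1 and 4 give (i).

Suppose the formula is far from satisfiable. By Theorem 3, with probability $1-o(1)$ every set of size $\sigma=\lceil\varepsilon q^2\rceil$ satisfies
$$e(S)\ge\big(1-2\delta-\delta/\varepsilon-o(1)\big)\frac{\sigma^2}q\ge\big(1-\tfrac34\varepsilon-o(1)\big)\frac{\sigma^2}q.$$
Since $\kappa/(n-1)=(1+o(1))/q$, this gives (18) for sets of size $\sigma$. For a larger set, (18) follows by averaging over its subsets of size $\sigma$. Summing (18) over the classes of a $k$-section gives the last assertion. □

A random $k$-section leaves $|E|/(k+1)$ edges uncut on average. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm is therefore guaranteed to reduce this number by a fixed percentage, even on strongly regular graphs where it can be reduced to zero.

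The same construction gives a polynomial gap for the chromatic number.

**Theorem 5** *There is a constant $c>0$ with the following property. Given a strongly regular graph with $1-\kappa/s=\sqrt n$, it is NP-hard under randomized reductions to distinguish $\chi(G)=\alpha(G)=\sqrt n$ from*
$$\alpha(G)\le n^{1/2-c},\qquad\chi(G)\ge n^{1/2+c}.$$

*Proof* Use the hypergraph of Lemma 3, and take the least power of two $q$ with $Q\ge(10LW)^2$. A satisfiable formula again gives a Hoffman coloring.

If the formula is far from satisfiable, then with high probability Theorem 3 applies with $\delta=\beta/N$ and $1/Q=o(\beta)$. Every set of size $\sigma=\lceil3q^2/N\rceil$ then satisfies
$$e(S)\ge\frac{\beta\sigma^2}{2q}-\frac{\beta q\sigma}N>0.$$
Thus $\alpha(G)\le3\sqrt n/N$. The theorem follows because $n=N^{O(1)}$ and $\chi(G)\ge n/\alpha(G)$. □

By Example 1, Theorem 5 is also a statement about Latin squares. Given $q-1$ mutually orthogonal squares of order $q^2$, it is NP-hard under randomized reductions to distinguish whether another square can be added, or whether every common partial transversal has length at most $q^{2-4c}$.

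## 7 The SDP bounds for the new graphs

The coloring (8) depends locally on the truth assignment. This allows us to transfer pseudo-expectations as well as solutions.

**Theorem 6** *For every $0<\varepsilon<1$ there are a constant $c>0$ and infinitely many strongly regular graphs, with $n=k^2$ and $1-\kappa/s=k$, that satisfy (ii) of Theorem 4 and for which the level-$\lfloor n^c\rfloor$ Lasserre bound on the maximum $k$-section equals $|E|$.*

*Proof* We use the following result of Grigoriev [13] and Schoenebeck [25]. For all large $N$ there is a formula with $N$ variables and $O(N)$ clauses that is far from satisfiable, but has a pseudo-expectation of degree $\Omega(N)$. The equations here say that each variable is Boolean and that the violation indicator of each clause is zero.

Apply the reduction of Theorem 4 to this formula, and fix an outcome that satisfies (ii). Then $n\le N^{C}$ for a constant $C=C(\varepsilon)$.

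Every truth assignment, satisfying or not, defines a map $g$ by Lemma 1, and hence a partition of $V$ by (8). Each cloud receives each color once, so this partition is always a $k$-section. By Lemma 1(a), each indicator $y_{v,j}$ is a polynomial of degree at most $3t$ in the Boolean variables. These polynomials satisfy (3) identically on the Boolean cube. Substituting them therefore gives a pseudo-expectation for (3) of degree $\Omega(N/t)$.

Let $v=(p,x)$ and $v'=(p',x')$ be adjacent. By the proof of Lemma 4, they can receive the same color only if $a(p_1)$ and $a(p'_1)$ are conflicting views with the same value of $g$. By Lemma 1(b), this requires one of at most $2t$ specified clauses to be violated.

On the cube, $y_{v,j}y_{v',j}$ is thus a sum of multiples of violation indicators, each of degree $O(t)$. Its pseudo-expectation is zero, so the objective value is $|E|$. □

By Sect. 2.1, the vertex-fixing bound of [7] also equals $|E|$ on these graphs once they are large enough, whichever vertex is fixed.

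## 8 The stability number and the chromatic number

If the coloring may exceed Hoffman's bound by a factor $n^\varepsilon$, a much shorter argument gives a much larger gap.

**Theorem 7** *Let $0<\varepsilon<1/4$. Given a strongly regular graph $G$ with $s=-\sqrt n/2-1$ and an integer $k\le n^{1/2+\varepsilon}$, it is NP-hard under randomized reductions to distinguish whether some $k$-section cuts all edges, or $\alpha(G)\le n^\varepsilon$.*

*Consequently, for every $\varepsilon>0$, the stability, clique and chromatic numbers of strongly regular graphs are NP-hard under randomized reductions to approximate within $n^{1/2-\varepsilon}$.*

*Proof* Put $\eta=\varepsilon/2$. For a graph $\Gamma_0$ on $N$ vertices, it is NP-hard under randomized reductions to distinguish $\chi(\Gamma_0)\le N^\eta$ from $\alpha(\Gamma_0)\le N^\eta$ [10] (see also [27]).

Give some vertices one non-adjacent twin each, so that the order becomes a power of two. Let $K$ be the power of two in $[N^\eta,2N^\eta)$, and let $\Gamma$ consist of $K$ disjoint copies of the resulting graph. Identify its vertices with $\mathbb F_2^d$. In the first case, shifting colors cyclically between the copies gives a $K$-coloring of $\Gamma$ with equal classes. In the second case, $\alpha(\Gamma)\le4N^{2\eta}$.

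We use Definition 1 with $q=2$, so lines are pairs $B=\{p,p'\}$. If $pp'$ is not an edge of $\Gamma$, let $c_B(p)+c_B(p')=1$. Otherwise let this sum be an independent uniform bit. Put $G=G(c)$ and $k=2^dK$. Then $k\le n^{1/2+\varepsilon}$ for large $N$.

Two vertices $(p,x)$ and $(p',x)$ can be adjacent only if $pp'$ is an edge of $\Gamma$. In the first case, coloring $(p,x)$ by $x$ and the color of $p$ therefore gives a $k$-section that cuts all edges.

In the second case, put $j=\alpha(\Gamma)(4\log_2n+1)$. A stable set of $G$ meets each cloud at most once, so fix $j$ vertices in distinct clouds. By Turán's theorem, the corresponding points span at least $j(j/\alpha(\Gamma)-1)/2=2j\log_2n$ edges of $\Gamma$. Each of these gives an edge of $G$ between the chosen vertices, independently with probability $1/2$. The set is therefore stable with probability at most $n^{-2j}$. There are at most $n^j$ such sets, so with high probability $\alpha(G)<j\le n^\varepsilon$.

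The two cases are separated by a factor $n^{1/2-2\varepsilon}$ in both $\alpha$ and $\chi$. Taking complements gives the result for the clique number. □

The classical eigenvalue bounds limit how far this can be improved.

**Proposition 1** *Let $G$ be strongly regular with $0<r<\kappa$. The greedy algorithms approximate $\alpha(G)$ and $\chi(G)$ within a factor $\min\{|s|,n^{2/3}\}$.*

*Proof* The greedy algorithms find a stable set of size at least $n/(\kappa+1)$ and a coloring with at most $\kappa+1$ colors. Since $\chi(G)\ge n/\alpha(G)$, both ratios are at most $F=\alpha(G)(\kappa+1)/n$. By (2), $F\le|s|$.

By the inertia bound [5], $\alpha(G)$ is at most the multiplicity of $s$. This multiplicity is at most $\operatorname{trace}(A^2)/s^2=n\kappa/s^2$. Hence $F\le n^2/s^2$, and so $F^3\le s^2\cdot n^2/s^2=n^2$. □

The excluded graphs are disjoint unions of cliques and their complements, for which both problems are trivial.

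## 9 Conclusion

On strongly regular graphs with $k$ equal to Hoffman's bound, the maximum $k$-section can lie at either end of the range between the weight of a random $k$-section and the closed form SDP bound. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable bound can always tell which end. For a small polynomial number of Lasserre levels this failure is unconditional.

Our reductions are randomized, and they need $k$ to grow with $n$. For the stability and chromatic numbers, we have determined the optimal exponent of approximation, $1/2$, when $s\ge-\sqrt n$. Over all strongly regular graphs it lies between $1/2$ and $2/3$, and we leave its value open.
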